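# Training Feasibility-Seeking Neural Networks Without Smooth Losses, the PL Condition, or Unrolling Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

FSNet makes the predictions of a neural network feasible by running gradient descent on their constraint violation. Its training guarantee bounds the gradient of the loss by $O(T^{-1/4}+\gamma^K)$ after $T$ updates with $K$ solver iterations each. That guarantee assumes a smooth training loss, the Polyak–Łojasiewicz (PL) condition, and convergence of the unrolled Jacobians. We remove these three assumptions and the bias $\gamma^K$. We allow any Łojasiewicz exponent $\alpha<1$, which for analytic constraints on a compact set asks only that the solver reach a feasible point. With a corrected gradient estimator that uses a bounded expected number of solver iterations, training reaches Goldstein stationarity of the exact loss at rate $O(T^{-1/3})$ if $\alpha<3/4$, and at rate $O(T^{-\nu})$ for any $\nu<(1-\alpha)/\alpha$ otherwise. For smooth problem data, we also prove convergence of the original truncated algorithm without strong convexity.

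## 1 Introduction

When many instances of one optimization problem must be solved quickly, a neural network (NN) can be trained to predict their solutions. The predictions are usually infeasible and must be repaired. The FSNet framework of Nguyen and Donti [1] repairs them by minimizing a violation function $\phi$, and it trains the NN through this procedure. Its main guarantee [1, Theorem 2] states that some iterate of stochastic gradient descent (SGD) satisfies

$$\mathbb E\|\nabla\mathcal L(\theta_t)\|=O(T^{-1/4}+\gamma^K),\tag{1}$$

where $\mathcal L$ is the loss of the fully repaired prediction and $\gamma<1$.

The hypotheses behind (1) are restrictive. The unrolled loss must be smooth, but a single inequality constraint can create a kink. The function $\phi$ must satisfy the PL condition, which fails for complementarity constraints. The error of the unrolled Jacobian must be at most a multiple of the error of the unrolled output. At a feasible prediction the output error is zero, so this fails even for $Ay=x$ when $A$ has two distinct nonzero singular values. Finally, the extension to truncated backpropagation [1, Theorem 4] assumes local strong convexity of $\phi$, which can hold around a feasible point only if that point is isolated. Convergence without smoothness or the PL condition is left open in [1].

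We obtain such a guarantee by differentiating only the first few solver iterations and estimating the effect of all later ones from loss values. The architecture, the loss, and the inference procedure are unchanged. We contribute the following:

- **Convergence with no unrolling bias.** Theorem 2, our main result, covers inequality constraints, nonsmooth objectives and networks, and every Łojasiewicz exponent. The exact loss need not even be Lipschitz. Any truncation depth is allowed, and the expected cost of an update does not grow with $T$.
- **Dimension-free complexity.** For PL problems with smooth constraint functions, a logarithmic truncation depth gives $(\delta,\epsilon)$-stationarity in $O(\delta^{-1}\epsilon^{-3})$ updates (Corollary 1). This recovers the rate $T^{-1/4}$ for smooth losses and gives $T^{-2/7}$ for losses with Lipschitz Hessian.
- **Guarantees for the original algorithm.** With no assumed Jacobian estimate and no strong convexity, truncated backpropagation converges asymptotically under inequality constraints (Theorem 3). Under equality constraints it satisfies a bound of the form (1) (Theorem 4).

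## 2 Related Work

**Training with feasibility layers.** Iterative repair is used in DC3 [2], FSNet [1], and HardNet++ [3], whose guarantee concerns the forward pass. Aebersold et al. [4] avoid unrolling by changing the loss. Yang et al. [5] prove asymptotic convergence of training through exact projections onto polyhedra, and Schneider and Kuhn [6] analyze training through a radial layer. Our closest predecessor is [1]. We know of no earlier rate for training through the limit of a feasibility solver when the loss is nonsmooth or the PL condition fails.

**Differentiating iterative solvers.** Bolte et al. [7] treat nonsmooth iterations that are strict contractions. Feasibility seeking fixes every feasible point, so it is generally not a contraction. Smooth limit maps near a manifold of minimizers are studied in [8, 10], and Theorem 4 uses a quantitative form of that theory together with a spectral observation from [9]. Bounding negative curvature by the residual, as we do in Theorem 1(b), is familiar from stability analysis [11]. Our estimator combines randomized telescoping [12, 13] with a mixture of backpropagated and score-function gradients, an idea used in [14].

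**Nonsmooth stochastic optimization.** Goldstein stationarity is a standard finite-time target [15], and it can be certified by randomized smoothing [16]. Our momentum method and its reduction to regret are due to Cutkosky et al. [17]. Heavy-tailed noise is treated in [18], and an application to constrained bilevel problems appears in [19]. We supply an unbiased oracle of finite expected cost for the FSNet loss. Theorem 3 uses conservative fields [20] and the differential inclusion method [21].

## 3 Unbiased Training of FSNet

For a parameter $x$, consider the problem

$$\min_{y\in\mathbb R^n} f(y;x)\quad\text{s.t.}\quad g(y;x)\le0,\quad h(y;x)=0 .$$

An NN with weights $\theta\in\mathbb R^p$ predicts $y_\theta(x)$. We often suppress $x$. Norms are Euclidean or spectral, and $J$ denotes a Jacobian.

### 3.1 Feasibility-seeking step

Write $c=(h,g)$, $r=(h,\max(g,0))$, and $\phi=\|r\|^2$. Starting from $s_0=y$, the solver iterates

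$$s_{k+1}=s_k-\eta_\phi\nabla\phi(s_k).\tag{2}$$

We set $\mathsf{FS}^k(y)=s_k$ and $\mathsf{FS}(y)=s_\infty=\lim_k s_k$.

### 3.2 Loss function

Fix $\rho>0$ and training instances $x^{(1)},\dots,x^{(S)}$. With $s_0=y_\theta(x)$ and $k\le\infty$, define

$$\ell_k(\theta;x)=f(s_k;x)+\frac\rho2\|s_0-s_k\|^2,\qquad \mathcal L(\theta)=\frac1S\sum_{i=1}^S\ell_\infty(\theta;x^{(i)}).$$

This is the exact loss of [1].

### 3.3 Gradient estimator

Fix a truncation depth $K'\ge1$, a radius $\sigma>0$, and $\lambda>1$. Draw independently:

- a uniformly random training instance $x$;
- a vector $u$ in the unit ball, with density proportional to $(1-\|u\|^2)^2$;
- an integer $j\ge0$, with probability $\pi_j=(1-2^{-\lambda})2^{-\lambda j}$.

With $w=\theta+\sigma u$, set

$$\hat g(\theta)=\nabla\ell_{K'}(w;x)+\frac{\ell_{2^{j+1}K'}(w;x)-\ell_{2^jK'}(w;x)}{\sigma\pi_j}\cdot\frac{4u}{1-\|u\|^2}.\tag{3}$$

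Under our assumptions $\ell_{K'}$ is Lipschitz, so the first term exists almost surely. For programs built from the usual definable primitives, backpropagation computes it almost surely [20]. The second term needs no gradient tracking.

One forward pass gives both terms. Its expected number of solver iterations is

$$\sum_j\pi_j2^{j+1}K'=\frac{2(1-2^{-\lambda})}{1-2^{1-\lambda}}\,K',\tag{4}$$

which equals $3K'$ for $\lambda=2$. We use (3) either in SGD or in the following momentum method, which makes $T=RN$ updates.

**Algorithm 1: Unbiased FSNet training**

1. **init.** weights $\theta$ and step size $\eta$
2. **for** $i=1,\dots,R$:
3. &emsp;**record** $\theta^{(i)}=\theta$ and set $m=0$
4. &emsp;**repeat** $N$ times:
5. &emsp;&emsp;**sample** $\tau$ uniformly in $[0,1]$ and compute $\hat g=\hat g(\theta+\tau m)$
6. &emsp;&emsp;**update** $\theta\leftarrow\theta+m$
7. &emsp;&emsp;**replace** $m$ by the projection of $m-\eta\hat g$ onto $\{v:\|v\|\le\sigma/N\}$

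## 4 Convergence Analysis

We first analyze the solver (Section 4.1), then training with (3) (Section 4.2), and finally the original training algorithm (Section 4.3). Constants in the assumptions are common to all training instances. The proofs are in Appendix A.

### 4.1 Convergence of the feasibility-seeking step

**Assumption 1 (Solver).** For each instance there are a compact set $\Omega$ and an open convex set $U\supset\Omega$ with the following properties. The set $\Omega$ contains all predictions and is invariant under (2). The gradient $\nabla\phi$ is $L_\phi$-Lipschitz on $U$, and $0<\eta_\phi\le1/L_\phi$. For some $\mu>0$ and $\alpha\in[1/2,1)$,

$$\|\nabla\phi\|^2\ge2\mu\,\phi^{2\alpha}\quad\text{on }\Omega.\tag{5}$$

A typical choice of $\Omega$ is a compact sublevel set of $\phi$. The PL condition is the case $\alpha=1/2$.

For real analytic constraints, (5) is the weakest condition under which the solver always succeeds. Indeed, $\phi$ is then subanalytic, so (5) holds near each zero of $\phi$ for some $\mu$ and $\alpha$ [22, Theorem 3.1]. By compactness, (5) holds for some $\mu$ and $\alpha$ exactly when $\Omega$ contains no infeasible critical point. Any such point is an infeasible fixed point of (2).

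Decreasing $\mu$ if necessary, we assume $\gamma:=1-\eta_\phi\mu\in(0,1)$. Define

$$\beta=\frac{1-\alpha}{2\alpha-1}\in(0,\infty],\qquad \Phi=\sup_\Omega\phi,\qquad e_k=\sup_{s_0\in\Omega}\sum_{j\ge k}\|s_{j+1}-s_j\|.$$

Let $\Lambda_k$ be the supremum over $\Omega$ of the local Lipschitz modulus of $\mathsf{FS}^k$. All three suprema also range over the instances.

**Theorem 1.** *Under Assumption 1, $\mathsf{FS}(y)$ exists and is feasible for every $y\in\Omega$. Moreover:*

*(a) $e_0<\infty$. If $\alpha=1/2$, then $e_k=O(\gamma^{k/2})$, and otherwise $e_k=O(k^{-\beta})$.*

*(b) $\Lambda_k\le2^k$. If $\phi$ is convex on $U$, then $\Lambda_k\le1$. If $\alpha<3/4$ and $Jc$ is $M$-Lipschitz on $U$, then for all $k$,*

$$\Lambda_k\le\Lambda:=\exp\!\left(\frac{4M\,\Phi^{3/2-2\alpha}}{(3-4\alpha)\mu}\right).$$

Part (a) is the classical Łojasiewicz estimate (see [23]). The last bound in (b) proves the Jacobian bound that [1] assumes. Neither of its two hypotheses can be dropped.

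**Proposition 1.** *Consider one equality constraint in the variables $(a,b)$.*

*(a) For $h=a^2-b^2$, Assumption 1 holds on $\Omega=\{0\le b\le a\le1\}$ with $\alpha=3/4$. However, $\mathsf{FS}$ is not Lipschitz, and $\int_0^1\|J\mathsf{FS}^k(1,b)\|^2\,db\to\infty$.*

*(b) For $h=(a^2-b^2)/\sqrt{a^2+b^2}$ with $h(0)=0$, the function $\phi$ has a Lipschitz gradient and satisfies the PL condition on $\mathbb R^2$. However, $\|J\mathsf{FS}^k(1,0)\|\ge(1+6\eta_\phi)^k$.*

Deep backpropagation can therefore be unstable even when the solver converges. The next result covers these cases too.

### 4.2 Convergence of NN training

**Assumption 2 (Lipschitz data).** The map $\theta\mapsto y_\theta(x)$ is $B_N$-Lipschitz, and $f$ is $B_f$-Lipschitz on $U$.

The hypotheses of [1, Theorem 2] imply Assumptions 1 and 2 whenever the feasible sets are nonempty and bounded. Their bound on $\nabla f(s_\infty)-\rho(s_0-s_\infty)$ keeps the predictions bounded, and the PL condition makes the sublevel sets of $\phi$ compact.

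Without smoothness, the gradient norm in (1) has to be replaced. Consider minimizing $-xy$ subject to $xy\le0$, for $x=\pm1$, with $y_\theta=\tanh\theta$, $\rho=1$, and $\eta_\phi=1/2$. One solver step is exact, and

$$\mathcal L(\theta)=\tfrac12|\tanh\theta|+\tfrac14\tanh^2\theta .$$

Each sample gradient has size at most $1$ and, for $\theta\ne0$, the sign of $\theta$. Hence SGD with $\eta\le1$ never leaves $[-1,1]$ if it starts there. On that interval $|\mathcal L'|>1/5$ wherever the derivative exists, so the conclusion (1) fails for this linear program.

We therefore use Goldstein stationarity. Let $\partial_\delta\mathcal L(\theta)$ be the closed convex hull of the Fréchet subgradients of $\mathcal L$ at points $w$ with $\|w-\theta\|<\delta$, and put

$$\|\partial\mathcal L(\theta)\|_\delta=\operatorname{dist}(0,\partial_\delta\mathcal L(\theta)).$$

This definition applies to every continuous loss. For Lipschitz losses it is at least the usual Goldstein measure [15], because Fréchet subgradients are Clarke subgradients.

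Now choose $\kappa\in(0,1/2]$ with $\kappa<\beta$, choose $\lambda\in(1,\beta/\kappa)$, and put $q=1/(1-\kappa)\in(1,2]$. Let $\psi(\theta)=\mathbb E_u\mathcal L(\theta+\sigma u)$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal L$ is bounded and continuous, and $\nabla\psi$ is bounded and Lipschitz. For every $\theta$,*

$$\mathbb E\,\hat g(\theta)=\nabla\psi(\theta)\in\partial_\sigma\mathcal L(\theta),\qquad \mathbb E\|\hat g(\theta)\|^q\le V^q,$$

*where*

$$V=B_N\big(B_f\Lambda_{K'}+\rho e_0(1+\Lambda_{K'})\big)+\frac{4p}{\sigma}(B_f+\rho e_0)\Big(\sum_{j\ge0}\pi_j^{1-q}e_{2^jK'}^{\,q}\Big)^{1/q}<\infty.\tag{6}$$

**Theorem 2 (Main result).** *Suppose Assumptions 1 and 2 hold. Fix any $\delta>0$ and $K'\ge1$. Let $\sigma=\delta/2$ and $\Delta=\sup\mathcal L-\inf\mathcal L$.*

*(a) SGD, $\theta_{t+1}=\theta_t-\eta\hat g(\theta_t)$, with $\eta=\eta_0T^{\kappa-1}$ and $\eta_0>0$, satisfies*

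$$\frac1T\sum_{t<T}\mathbb E\|\partial\mathcal L(\theta_t)\|_\delta=O(T^{-\kappa/2}).$$

*(b) Algorithm 1 with $\eta=\sigma/(VN^{2-\kappa})$ satisfies*

$$\frac1R\sum_{i=1}^R\mathbb E\|\partial\mathcal L(\theta^{(i)})\|_\delta\le\frac{2\Delta}{\delta R}+\frac{6V}{N^\kappa}.\tag{7}$$

*For $R=\lceil N^\kappa\rceil$, this is $O(T^{-\kappa/(1+\kappa)})$.*

*In both cases the expected number of solver iterations per update is the constant (4).*

If $\alpha<3/4$, we may take $\kappa=1/2$, and the two rates are $T^{-1/4}$ and $T^{-1/3}$. If $\alpha\ge3/4$, the exponent in (b) can be arbitrarily close to $\beta/(1+\beta)=(1-\alpha)/\alpha$. Both bounds tend to zero even for $K'=1$.

The constants above depend on $p$ and $\delta$. A larger truncation depth removes this dependence from $V$.

**Corollary 1.** *Suppose also that $\sup_k\Lambda_k<\infty$, as in the last two cases of Theorem 1(b), and let $\delta,\epsilon\in(0,1)$. Take*

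$$K'=\Big\lceil\frac{2\log(p/\delta)}{\log(1/\gamma)}\Big\rceil\ \text{ if }\alpha=\tfrac12,\qquad K'=\big\lceil(p/\delta)^{1/\beta}\big\rceil\ \text{ otherwise.}$$

*Then $O(\delta^{-1}\epsilon^{-1-1/\kappa})$ updates make (7) at most $\epsilon$, with a constant independent of $p$, $S$, $\delta$, and $\epsilon$. For $\alpha<3/4$ and $\kappa=1/2$, this is $O(\delta^{-1}\epsilon^{-3})$. In that case, a point with $\mathbb E\|\nabla\mathcal L\|=O(\epsilon)$ is found in $O(\epsilon^{-4})$ updates if $\nabla\mathcal L$ is Lipschitz, and in $O(\epsilon^{-7/2})$ updates if $\nabla^2\mathcal L$ is Lipschitz.*

Thus, for $\alpha<3/4$, the number of updates has the same order as the bound of [17], which assumes direct access to unbiased gradients of the loss.

### 4.3 Convergence with truncated backpropagation alone

The algorithm of [1] runs $K$ solver iterations and tracks the first $K'\le K$. Its stochastic gradient is

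$$g_{K,K'}(\theta;x)=(J_\theta y_\theta)^\top\Big[\rho(s_0-s_K)+J_{K'}^\top\big(\nabla f(s_K)-\rho(s_0-s_K)\big)\Big].\tag{8}$$

Here $J_k=J_k(s_0)$ is the backpropagated Jacobian of $s_k$, with the derivative of $\max(\cdot,0)$ taken to be $0$ at $0$. In this subsection $\theta_{t+1}=\theta_t-\eta\,g_{K,K'}(\theta_t;x_t)$, where the $x_t$ are independent uniform training instances and $\eta=\eta_0/\sqrt T$.

**Assumption 3 (Smooth data).** The maps $\nabla f$ on $U$ and $\theta\mapsto J_\theta y_\theta$ are Lipschitz. The constraint map $c$ is $C^2$ on $U$ with bounded second derivatives.

Let $\bar g_{K,K'}$ be the average of (8) over the training set. Let $\mathcal G(\theta)$ be the convex hull of all limits of $\bar g_{K_j,K_j'}(\theta_j)$ with $\theta_j\to\theta$ and $K_j\ge K_j'\to\infty$.

Recall from [20] that a bounded set-valued map $\mathcal G$ with nonempty values and closed graph is a *conservative field* for a Lipschitz function $\mathcal L$ if, along every absolutely continuous curve and for almost every $t$,

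$$\tfrac{d}{dt}\mathcal L(\theta(t))=\langle\xi,\dot\theta(t)\rangle\quad\text{for all }\xi\in\mathcal G(\theta(t)).\tag{9}$$

Such a field equals $\{\nabla\mathcal L\}$ almost everywhere.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\alpha<2/3$. Suppose that, for each feasible $z\in\Omega$, the Jacobian of the constraints active at $z$ has constant rank near $z$. Then $\mathcal L$ is Lipschitz and $\mathcal G$ is a conservative field for it.*

*Moreover, let $Z=\{\theta:0\in\mathcal G(\theta)\}$. For every compact set $\Theta$ and every $\epsilon>0$, as $\min(T,K')\to\infty$,*

$$\mathbb P\Big(\theta_0,\dots,\theta_T\in\Theta\ \text{ and }\ \#\{t<T:\operatorname{dist}(\theta_t,Z)>\epsilon\}>\epsilon T\Big)\to0 .$$

In words, bounded runs spend almost all their time near the critical set $Z$. The rank condition holds for all affine constraints, and whenever the active gradients are linearly independent.

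**Theorem 4.** *Suppose Assumptions 1–3 hold, there are only equality constraints, $h$ has Lipschitz second derivatives, and (5) holds on $U$ with $\alpha=1/2$. Then $\nabla\mathcal L$ exists and is Lipschitz. For all $K\ge K'\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|=O\big(T^{-1/4}+K'\gamma^{K'}\big).$$

This result uses the same algorithm and stationarity measure as [1], and the feasible points need not be isolated. To compare the bias terms, note that [1, Theorem 1] states for $\|s_k-s_\infty\|$ an estimate that holds for its square. With the square restored, the argument there gives $\gamma^{K/2}$, whereas Theorem 4 with $K'=K$ gives $K\gamma^K$.

## 5 Conclusion

FSNet can be trained to stationarity of its exact loss at a polynomial rate, with no smoothness of that loss, no PL condition, and no assumed convergence of Jacobians. A correction computed from loss values removes the unrolling and truncation biases at bounded expected cost.

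Our analysis still needs bounded predictions and a smooth violation function, and it establishes stationarity rather than global optimality. Theorem 3 gives no rate and concerns bounded runs. We do not know whether the exponent $(1-\alpha)/\alpha$ can be improved for $\alpha>3/4$.

## A Analysis and Proofs

### A.1 Proof of Theorem 1

**Length of the trajectory.** Write $\phi_k=\phi(s_k)$. If $\phi_k=0$, the sequence is constant from then on, so we consider only indices with $\phi_k>0$. The descent lemma and (5) give

$$\phi_k-\phi_{k+1}\ge\tfrac{\eta_\phi}2\|\nabla\phi(s_k)\|^2\ge\eta_\phi\mu\,\phi_k^{2\alpha}.\tag{A.1}$$

Consequently,

$$\|s_{k+1}-s_k\|\le\frac{2(\phi_k-\phi_{k+1})}{\|\nabla\phi(s_k)\|}\le\sqrt{2/\mu}\int_{\phi_{k+1}}^{\phi_k}t^{-\alpha}\,dt .$$

The length remaining after step $k$ is therefore at most $\sqrt{2/\mu}\,\phi_k^{1-\alpha}/(1-\alpha)$.

If $\alpha=1/2$, then (A.1) gives $\phi_k\le\gamma^k\Phi$. If $\alpha>1/2$, convexity of $t^{1-2\alpha}$ gives

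$$\phi_{k+1}^{1-2\alpha}-\phi_k^{1-2\alpha}\ge(2\alpha-1)\eta_\phi\mu,$$

so $\phi_k=O(k^{-1/(2\alpha-1)})$. This proves (a) and the feasibility of the limit.

**Lipschitz bounds.** The gradient $\nabla\phi$ is differentiable almost everywhere in $U$, with symmetric derivative $-L_\phi I\preceq H\preceq L_\phi I$. Thus one solver step is $2$-Lipschitz, and it is $1$-Lipschitz when $\phi$ is convex.

Suppose now that $Jc$ is $M$-Lipschitz. The inequality components of $r(s)$ are nonnegative, so for all $s'\in U$,

$$\phi(s')\ge2\langle r(s),r(s')\rangle-\|r(s)\|^2\ge2\langle r(s),c(s')\rangle-\|r(s)\|^2,$$

with equality at $s'=s$. The right side has a $2M\|r(s)\|$-Lipschitz gradient in $s'$. Hence $H\succeq-2M\sqrt{\phi(s)}\,I$ wherever $H$ exists.

By continuity of $\phi$, one solver step has local Lipschitz modulus at most $1+2\eta_\phi M\sqrt{\phi(s)}$ at every $s\in U$. For $\alpha<3/4$, (A.1) gives

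$$\sum_k\eta_\phi\sqrt{\phi_k}\le\frac1\mu\sum_k(\phi_k-\phi_{k+1})\phi_k^{1/2-2\alpha}\le\frac1\mu\int_0^\Phi t^{1/2-2\alpha}dt=\frac{2\Phi^{3/2-2\alpha}}{(3-4\alpha)\mu}.$$

Therefore

$$\prod_k\big(1+2\eta_\phi M\sqrt{\phi_k}\big)\le\Lambda,\tag{A.2}$$

which proves (b). ∎

### A.2 Proof of Proposition 1

**(a)** We have $\|\nabla\phi\|^2=16h^2(a^2+b^2)\ge16\phi^{3/2}$. Take $U$ to be an open ball containing $\Omega$. Since $\|\nabla^2\phi(1,1)\|=16$, we have $\eta_\phi\le1/16$. With $h_k=h(s_k)$ and $t_k=4\eta_\phi h_k$, the iteration reads

$$a_{k+1}=(1-t_k)a_k,\qquad b_{k+1}=(1+t_k)b_k,\qquad h_{k+1}=h_k\big(1+t_k^2-8\eta_\phi(a_k^2+b_k^2)\big).$$

On $\Omega$ we have $0\le t_k\le1/4$ and $0\le h_{k+1}\le h_k(1-t_k)^2$. Thus $\Omega$ is invariant and $t_k^2\le t_k-t_{k+1}$. It follows that $\sum_kt_k^2\le1/4$, and

$$b_\infty^2=a_\infty b_\infty=a_0b_0\prod_k(1-t_k^2)\ge\tfrac34a_0b_0 .$$

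Since $b_k=0$ when $b_0=0$, the limit map is not Lipschitz. For $a_0=1$, Hardy's inequality and Fatou's lemma give

$$\liminf_k\,4\int_0^1\Big(\frac{\partial b_k}{\partial b_0}\Big)^2db_0\ge\int_0^1\frac{b_\infty^2}{b_0^2}\,db_0=\infty .$$

**(b)** The function $\phi$ is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. If $\omega$ is the polar angle, then $\phi=\|s\|^2\cos^22\omega$ and

$$\|\nabla\phi\|^2=4\phi\,(\cos^22\omega+4\sin^22\omega)\ge4\phi .$$

Near $(a,0)$ with $a\ne0$, we have $\phi=a^2-3b^2+O(b^4)$. In particular $L_\phi\ge6$. The orbit of $(1,0)$ is $((1-2\eta_\phi)^k,0)$, which avoids the origin, and each step multiplies $\partial b_k/\partial b_0$ by $1+6\eta_\phi$. ∎

### A.3 Proof of Lemma 1

**Bounds on the losses.** Every iterate satisfies $\|s_0-s_k\|\le e_0$. The local Lipschitz modulus of $\ell_{K'}$ at every $\theta$ is therefore at most the first term of (6), so this term is a global Lipschitz constant. Also,

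$$|\ell_m-\ell_k|\le(B_f+\rho e_0)\,e_k\qquad(k\le m\le\infty).\tag{A.3}$$

Hence $\mathcal L$ is a uniform limit of bounded continuous functions.

**Unbiasedness.** The density of $u$, extended by zero, has compact support and a Lipschitz gradient. Its negative logarithmic gradient in the unit ball is $\zeta(u)=4u/(1-\|u\|^2)$. For every bounded continuous $F$, differentiating the kernel gives

$$\nabla_\theta\,\mathbb EF(\theta+\sigma u)=\sigma^{-1}\mathbb E[F(\theta+\sigma u)\zeta(u)],\tag{A.4}$$

and shows that this gradient is bounded and Lipschitz.

By Rademacher's theorem and dominated convergence, the first term of (3) has mean $\nabla_\theta\mathbb E\ell_{K'}(\theta+\sigma u;x)$. Averaging the second term over $j$ gives a telescoping series, which converges absolutely by (A.3) and Theorem 1(a). Its sum is $\sigma^{-1}(\ell_\infty-\ell_{K'})(w;x)\zeta(u)$. Applying (A.4) to $\ell_\infty-\ell_{K'}$ proves $\mathbb E\hat g=\nabla\psi$.

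**Moment bound.** The variable $\|u\|^2$ has the $\mathrm{Beta}(p/2,3)$ distribution. Thus

$$\mathbb E\|\zeta\|^2=16\,\frac{B(p/2+1,1)}{B(p/2,3)}=2p(p+4)\le16p^2 .$$

Since $q\le2$ and $j$ is independent of $u$, Minkowski's inequality and (A.3) give the bound (6).

For $\alpha>1/2$, the $j$th term of the series in (6) is $O(2^{jq(\lambda\kappa-\beta)})$, because $q-1=q\kappa$. The series converges since $\lambda\kappa<\beta$. For $\alpha=1/2$, its terms decay doubly exponentially.

**Subgradient inclusion.** We use the mean value inequality [24, Section 3.2]. If $F$ is continuous, then for all $w,w'$ and $\epsilon>0$ there is a Fréchet subgradient $\xi$ of $F$, at a point within $\epsilon$ of $[w,w']$, such that

$$\langle\xi,w'-w\rangle>F(w')-F(w)-\epsilon .$$

In particular, $\partial_\sigma\mathcal L(\theta)$ is nonempty.

Suppose $\langle\xi,v\rangle\le a$ for all $\xi\in\partial_\sigma\mathcal L(\theta)$. Then $\mathcal L(w+tv)-\mathcal L(w)\le ta$ whenever $t>0$ and both points lie in the open ball of radius $\sigma$ about $\theta$. For $\sigma'<\sigma$, average over $w=\theta+\sigma'u$, divide by $t$, and let $t\downarrow0$. This gives

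$$\langle\nabla_\theta\mathbb E\mathcal L(\theta+\sigma'u),v\rangle\le a.$$

By (A.4), we may let $\sigma'\uparrow\sigma$. So $\nabla\psi(\theta)$ lies in every closed half-space containing the closed convex set $\partial_\sigma\mathcal L(\theta)$, and hence in that set. ∎

### A.4 Proof of Theorem 2

**SGD.** Since $\nabla\psi$ is bounded and Lipschitz, there is a constant $C$ with

$$\psi(\theta+v)-\psi(\theta)-\langle\nabla\psi(\theta),v\rangle\le C\min(\|v\|,\|v\|^2)\le C\|v\|^q .$$

Put $v=-\eta\hat g(\theta_t)$, take expectations, and sum over $t$. By Lemma 1,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\psi(\theta_t)\|^2\le\frac\Delta{\eta T}+C\eta^{q-1}V^q=O(T^{-\kappa}).$$

Jensen's inequality and the inclusion $\nabla\psi\in\partial_\delta\mathcal L$ prove (a).

For (b), fix a round $i$. Let $m_t$, $\tilde\theta_t$, and $\hat g_t$, for $1\le t\le N$, be its increments, query points, and gradient estimates. Put $d=\sigma/N$, so that $\eta=d/(VN^{1/q})$.

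**Step 1: Change in the loss.** Each query point is uniform on the segment traversed in that update. The fundamental theorem of calculus and Lemma 1 give

$$\mathbb E[\psi(\theta^{(i+1)})-\psi(\theta^{(i)})]=\mathbb E\sum_t\langle\hat g_t,m_t\rangle,\tag{A.5}$$

where $\theta^{(R+1)}$ denotes the final weights.

**Step 2: Regret.** For every $\|m\|\le d$, the optimality condition of the projection gives

$$\langle\hat g_t,m_t-m\rangle\le\frac{\|m_t-m\|^2-\|m_{t+1}-m\|^2}{2\eta}+\|\hat g_t\|\,\|m_t-m_{t+1}\| .$$

Moreover,

$$\|m_t-m_{t+1}\|\le\min(\eta\|\hat g_t\|,2d)\le(\eta\|\hat g_t\|)^{q-1}(2d)^{2-q}.$$

These inequalities hold on every sample path, so we may take $m$ of norm $d$ opposite to $\sum_t\hat g_t$. Summing and using $m_1=0$, we obtain

$$\mathbb E\sum_t\langle\hat g_t,m_t\rangle+d\,\mathbb E\Big\|\sum_t\hat g_t\Big\|\le\frac{d^2}{2\eta}+\eta^{q-1}(2d)^{2-q}NV^q\le3dVN^{1/q}.\tag{A.6}$$

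**Step 3: Noise.** Split $\hat g_t$ into two parts according to whether $\|\hat g_t\|\le VN^{1/q}$. Center each part conditionally on the past and on $\tilde\theta_t$.

The small part has conditional second moment at most $V^2N^{2/q-1}$. By orthogonality of martingale differences, its centered sum has expected norm at most $VN^{1/q}$. The large part has conditional first moment at most $VN^{1/q-1}$, so its centered sum has expected norm at most $2VN^{1/q}$. Therefore

$$\mathbb E\Big\|\sum_t\big(\hat g_t-\nabla\psi(\tilde\theta_t)\big)\Big\|\le3VN^{1/q}.\tag{A.7}$$

**Step 4: Combining the bounds.** Combine (A.5)–(A.7), divide by $dN=\sigma$, and average over the rounds:

$$\frac1R\sum_{i=1}^R\mathbb E\Big\|\frac1N\sum_{t\text{ in round }i}\nabla\psi(\tilde\theta_t)\Big\|\le\frac\Delta{\sigma R}+\frac{6V}{N^\kappa}.\tag{A.8}$$

All query points of round $i$ lie within $\sigma$ of $\theta^{(i)}$. By Lemma 1, the inner average belongs to $\partial_{2\sigma}\mathcal L(\theta^{(i)})$. This proves (7). ∎

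### A.5 Proof of Corollary 1

By Theorem 1(a), the factor $(\sum_j\pi_j^{1-q}e_{2^jK'}^q)^{1/q}$ in (6) is $O((K')^{-\beta})$ for $\alpha>1/2$. For $\alpha=1/2$ it is $O(\gamma^{K'/2})$, because $2^jK'\ge K'+2^j-1$. Our choice of $K'$ makes it $O(\delta/p)$, so $V=O(1)$. In (7) it then suffices to take $R=O(1/(\delta\epsilon))$ and $N=O(\epsilon^{-1/\kappa})$.

The last two claims follow as in [17], using a uniformly random round. If $\nabla\mathcal L$ is Lipschitz, then $\|\nabla\mathcal L(\theta)\|\le\|\partial\mathcal L(\theta)\|_\delta+O(\delta)$, and we take $\delta=\epsilon$.

If the Hessian is Lipschitz, let $\bar\theta$ be the mean of the query points in the round. The inner average in (A.8) averages $\nabla\mathcal L$ over the points $\tilde\theta_t+\sigma u$. These points have mean $\bar\theta$ and lie within $3\sigma$ of it. By Taylor's theorem the average equals $\nabla\mathcal L(\bar\theta)+O(\delta^2)$, and we take $\delta=\sqrt\epsilon$. ∎

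### A.6 Proof of Theorem 3

By Assumption 3, $Jc$ is $M$-Lipschitz for some $M$. Theorem 1 then shows that every $s_k$, including $s_\infty$, is $\Lambda B_N$-Lipschitz in $\theta$. So $\mathcal L$ is Lipschitz.

Let $D(s)$ be the diagonal $0$–$1$ matrix selecting the equalities and the strictly violated inequalities at $s$. Then $J_k=W(s_{k-1})\cdots W(s_0)$, where

$$W=I-\eta_\phi H,\qquad H=2(Jc)^\top D\,Jc+2\sum_ir_i\nabla^2c_i .$$

The matrix $H(s)$ is the Hessian at $s$ of $\|D(s)c(\cdot)\|^2$. This function lies below $\phi$ near $s$ and touches it at $s$, so $H(s)\preceq L_\phi I$. The formula for $H$ also gives $H(s)\succeq-2M\sqrt{\phi(s)}\,I$. By (A.2), every product of consecutive matrices $W(s_k)$ has norm at most $\Lambda$.

In particular, (8) is uniformly bounded. So $\mathcal G$ is bounded and has nonempty values. Its graph is closed by a diagonal argument and Carathéodory's theorem.

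For a trajectory with limit $z$ and $A=Jc(z)$, we have

$$W(s_k)=I-2\eta_\phi A^\top D(s_k)A+O(e_k),\tag{A.9}$$

uniformly over trajectories. Since $\alpha<2/3$, we have $\beta>1$, and hence $\sum_ke_k<\infty$.

**Step 1: The Jacobians converge along every trajectory.** We use the finite-dimensional case of the theorem of Amemiya and Ando [25]: if the matrices $B_k$ are symmetric, satisfy $0\preceq B_k\preceq I$, and take finitely many values, then every sequence $v_{k+1}=B_kv_k$ converges.

Put $B_k=I-2\eta_\phi A^\top D(s_k)A$. For large $k$, each value of $B_k$ recurs infinitely often. Since $W(s_k)\succeq0$, (A.9) shows that these values satisfy $0\preceq B_k\preceq I$.

Fix a vector $v$ and a large $m$, and start the unperturbed recursion at $v_m=J_mv$. It converges, and by (A.9) it stays within $O(\sum_{k\ge m}e_k)$ of $J_kv$ for all $k\ge m$. Letting $m\to\infty$ shows that $J_kv$ is a Cauchy sequence.

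**Step 2: Derivatives along curves.** Let $\theta(t)$ be absolutely continuous. Denote the corresponding prediction, iterates, and limit by $y(t)$, $s_k(t)$, and $z(t)$. All of them are absolutely continuous.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence, for almost every $t$ and all $i$ and $k\le\infty$,

$$c_i(s_k)=0\quad\Longrightarrow\quad\langle\nabla c_i(s_k),\dot s_k\rangle=0.\tag{A.10}$$

At such times $\frac d{dt}r(s_k)=D(s_k)Jc(s_k)\dot s_k$, so $\dot s_k=J_k\dot y$. Step 1 and dominated convergence then give $\dot s_k\to\dot z$ almost everywhere. Fix a time at which all these properties hold.

**Step 3: Nearby trajectories give the same derivative.** Suppose $J=\lim_jJ_{k_j}(y^j)$, where $y^j\in\Omega$, $y^j\to y$, and $k_j\to\infty$. We claim that $J\dot y=\dot z$.

Let $s_k^j$ and $z^j$ be the iterates and the limit starting from $y^j$. Then $s_k^j\to s_k$ for each $k$, and $z^j\to z$. For fixed $k$ and large $j$, the matrices $D(s_k^j)$ and $D(s_k)$ differ only at indices with $c_i(s_k)=0$. By (A.10), $W(s_k^j)\dot s_k\to\dot s_{k+1}$. Induction gives

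$$J_m(y^j)\dot y\to\dot s_m\quad\text{for each fixed }m.$$

Let $\mathcal I$ be the set of constraints active at $z$, including the equalities. By the constant rank condition, the projector onto the kernel of $Jc_{\mathcal I}$ is continuous near $z$. By (A.10), there are therefore vectors $v^j\to\dot z$ with $Jc_{\mathcal I}(z^j)v^j=0$.

For $k\ge m$, we have $\|s_k^j-z\|\le e_m+\|z^j-z\|$. So when $m$ and $j$ are large, $D(s_k^j)$ selects only indices in $\mathcal I$. Applying (A.9) to the trajectory of $y^j$ gives $\|(W(s_k^j)-I)v^j\|=O(e_k)$. Telescoping, and bounding each remaining product by $\Lambda$, we obtain

$$\|W(s^j_{k_j-1})\cdots W(s_m^j)v^j-v^j\|=O\Big(\sum_{k\ge m}e_k\Big).$$

Letting $j\to\infty$ yields

$$\|J\dot y-\dot z\|\le\Lambda\|\dot s_m-\dot z\|+O\Big(\sum_{k\ge m}e_k\Big).$$

The claim follows as $m\to\infty$.

After passing to a subsequence, each limit defining $\mathcal G(\theta)$ is an average over the instances of

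$$(J_\theta y_\theta)^\top\big[\rho(y-z)+J^\top(\nabla f(z)-\rho(y-z))\big],\tag{A.11}$$

with $J$ as above. The inner product of (A.11) with $\dot\theta$ is

$$\langle\nabla f(z),\dot z\rangle+\rho\langle y-z,\dot y-\dot z\rangle=\tfrac d{dt}\ell_\infty.$$

Taking averages and convex combinations proves (9).

**Step 4: Descent over blocks.** Divide the run into blocks of $\lceil1/\eta\rceil$ updates. The sampling errors $g_{K,K'}(\theta_t;x_t)-\bar g_{K,K'}(\theta_t)$ are bounded martingale differences. Call a block *good* if every partial sum of its errors, multiplied by $\eta$, has norm at most $\eta^{1/4}$. By the Azuma–Hoeffding inequality, all blocks are good with probability at least $1-2pT\exp(-C\eta^{-1/2})$ for some $C>0$. This probability tends to $1$.

Since $\mathcal G$ has closed graph, there is $a>0$ such that $\operatorname{dist}(0,\mathcal G(\theta))\ge a$ whenever $\theta\in\Theta$ and $\operatorname{dist}(\theta,Z)\ge\epsilon/2$. We claim that, for $\min(T,K')$ large, every complete good block in $\Theta$ satisfies

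$$\mathcal L(\text{end})-\mathcal L(\text{start})\le a^2\epsilon/2-a^2\eta\,n_{\rm far},\tag{A.12}$$

where $n_{\rm far}$ counts the updates in the block that start farther than $\epsilon$ from $Z$.

Otherwise, take violating blocks with $\min(T,K')\to\infty$, and interpolate them linearly with time step $\eta$. These curves are uniformly Lipschitz, so a subsequence converges uniformly to a curve $\theta:[0,1]\to\Theta$.

Let $t\in(0,1)$ be a time at which this curve is differentiable, and let $\chi>0$. By the definition of $\mathcal G$, for large $K'$ the values of $\bar g_{K,K'}$ near $\theta(t)$ lie in the closed $\chi$-neighborhood of $\mathcal G(\theta(t))$. This neighborhood is convex, and the accumulated errors vanish in the limit. So it contains $(\theta(t)-\theta(t+\tau))/\tau$ for all small $\tau>0$. As $\chi$ is arbitrary, $-\dot\theta(t)\in\mathcal G(\theta(t))$. By (9),

$$\mathcal L(\theta(1))-\mathcal L(\theta(0))=-\int_0^1\|\dot\theta\|^2dt\le-a^2\,\big|\{t:\operatorname{dist}(\theta(t),Z)\ge\epsilon/2\}\big|\le-a^2\limsup\eta\,n_{\rm far}.$$

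This contradicts the violation of (A.12).

Finally, sum (A.12) over the complete blocks, of which there are at most $\eta T$. If the run stays in $\Theta$ and all blocks are good, the fraction of far iterates is at most

$$\frac\epsilon2+\frac\Delta{a^2\eta T}+\frac{\lceil1/\eta\rceil}T .$$

This is less than $\epsilon$ for large $T$. ∎

### A.7 Proof of Theorem 4

All constants below are uniform in $\theta$ and in the instance. For a trajectory with limit $z$, put

$$A=Jh(z),\qquad H=\nabla^2\phi(z)=2A^\top A,\qquad W_k=I-\eta_\phi\nabla^2\phi(s_k).$$

Let $P$ be the orthogonal projector onto $\ker A$. Note that $\nabla^2\phi$ is Lipschitz on the convex hull of $\Omega$.

**Step 1: Convergence of the Jacobians.** Expanding (5) at $z$ along an eigenvector of $H$ shows that each nonzero eigenvalue is at least $\mu$. Hence $\|(I-\eta_\phi H)^k-P\|\le\gamma^k$. Consequently, if $X_{k+1}=(I-\eta_\phi H)X_k+E_k$ with $\sum_k\|E_k\|<\infty$, then $X_k\to X_\infty=P(X_0+\sum_kE_k)$, and

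$$\|X_k-X_\infty\|\le\gamma^k\|X_0\|+\sum_{j<k}\gamma^{k-1-j}\|E_j\|+\sum_{j\ge k}\|E_j\|.\tag{A.13}$$

Apply this first to $X_k=s_k-z$. Here $X_\infty=0$, and $E_k=O(\|X_k\|^2)=O(\gamma^k)$ by Theorem 1. We obtain $X_k=O((k+1)\gamma^k)$. A second application, now with $E_k=O((k+1)^2\gamma^{2k})$, gives $s_k-z=O(\gamma^k)$.

Next apply (A.13) to $X_k=J_k$. Since $\|J_k\|\le\Lambda$, we have $E_k=O(\gamma^k)$. So $J_k$ converges to a matrix $J$ with

$$J=PJ,\qquad\|J_k-J\|=O((k+1)\gamma^k).\tag{A.14}$$

Starting the same recursion at index $k+1$ gives

$$\Pi_k:=\lim_mW_m\cdots W_{k+1}=P+O(\gamma^k).$$

By (A.14), $\nabla\ell_k$ converges uniformly to (A.11), which is therefore $\nabla\ell_\infty$. Comparing with (8) gives

$$\|\bar g_{K,K'}-\nabla\mathcal L\|=O(K'\gamma^{K'}).\tag{A.15}$$

**Step 2: Smoothness of the exact loss.** Compare weights $\theta$ and $\theta'$ at distance $t$, and mark the quantities belonging to $\theta'$ with primes. We have $\|s_k-s_k'\|=O(t)$ for all $k\le\infty$. With $\Pi_{-1}=J$,

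$$\Pi_{k-1}J_k'-\Pi_kJ_{k+1}'=\Pi_k(W_k-W_k')J_k'.$$

Summing over $k$ and using Step 1, we obtain

$$J-PJ'=\sum_k\Pi_k(W_k-W_k')J_k'=\sum_kP(W_k-W_k')P'J'+O(t).\tag{A.16}$$

Write $A_k=Jh(s_k)$, so that $\nabla^2\phi(s_k)=2A_k^\top A_k+2\sum_ih_i(s_k)\nabla^2h_i(s_k)$. Since $A_kP$ and $A_k'P'$ are $O(\gamma^k)$,

$$P(A_k^\top A_k-A_k'^\top A_k')P'=(A_kP)^\top(A_k-A_k')P'+P(A_k-A_k')^\top A_k'P'=O(\gamma^kt).$$

The derivative of $\theta\mapsto h(s_k)$ is $A_kJ_kJ_\theta y_\theta$. It is $O((k+1)\gamma^k)$ by (A.14), because $AJ=0$. Thus $h(s_k)-h(s_k')=O((k+1)\gamma^kt)$. Since also $h(s_k)=O(\gamma^k)$, the terms $\sum_ih_i\nabla^2h_i$ at $s_k$ and $s_k'$ differ by $O((k+1)\gamma^kt)$. The last sum in (A.16) is therefore $O(t)$.

Finally, $J'=P'J'$ and $H'P'=0$ give

$$\|(I-P)J'\|\le\frac\Lambda\mu\|HP'\|=\frac\Lambda\mu\|(H-H')P'\|=O(t).$$

Hence $\|J-J'\|=O(t)$. Every factor in (A.11) is bounded and Lipschitz in $\theta$, so $\nabla\mathcal L$ is Lipschitz.

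**Step 3: SGD.** The stochastic gradients are bounded, and $\langle v,v+e\rangle\ge\frac12\|v\|^2-\frac12\|e\|^2$ for all vectors $v,e$. The descent lemma and (A.15) give

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+O(\eta)+O\big((K'\gamma^{K'})^2\big).$$

Substituting $\eta=\eta_0/\sqrt T$ and applying Jensen's inequality completes the proof. ∎
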